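# Approximating the Chvátal and Split Closures Is Equivalent to Approximating the Shortest Vector

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Li used the closest vector problem to show that the dominance, membership and validity problems for Chvátal and split cuts are hard. We prove that, once approximation is allowed, the connection with lattice problems runs in both directions. Write each cut in the slack variables with right-hand side 1, and let an approximation factor $\Gamma$ lower this right-hand side to $1/\Gamma$. Consider rational polyhedra with $p$ integer variables and any number of continuous variables, and suppose that the region to be cut off is bounded. Then each of the three problems is equivalent to approximating a shortest lattice vector, up to a polynomial in $p$ in the factor and an additive 1 in the dimension. In particular, on a feasible corner relaxation with a unique LP optimum, a polynomial algorithm closes a $2^{-O(p)}$ fraction of the gap closed by the whole elementary closure. For the second closures and for the two-dimensional lattice closure, approximation within $2^{p^c}$ is NP-hard for every constant $c$, even on simplicial cones.

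**Key words:** Shortest vector problem, approximation algorithm, elementary closure, Chvátal cut, split cut, Gomory mixed integer cut, basis reduction.

## 1. Introduction

Let $P=\{x\in\mathbb R^n \mid Ax\le b\}$ be a rational polyhedron with $m$ constraints, whose first $p\ge1$ variables are required to be integer. Partition $A=(A_I,A_C)$ accordingly, and let $s(x)=b-Ax$. We write $\{t\}$ for the fractional part of $t$. A row vector $\mu\in\mathbb R^m$ is a *multiplier* if $\mu A_I\in\mathbb Z^p$, $\mu A_C=0$ and $f=\{\mu b\}\neq0$. It yields the Gomory mixed integer cut

$$\psi(\mu)\,s(x)\ge1,\qquad\text{where }\ \psi(\mu)=\frac{\mu^+}{f}+\frac{\mu^-}{1-f}\tag{1}$$

and $\mu^+,\mu^-\ge0$ are the positive and negative parts of $\mu$. We refer to these inequalities as *split cuts*. The points of $P$ that satisfy all of them form the *split closure* [9, Section 5.1]. When $\mu\ge0$, inequality (1) is the *Chvátal cut* $\mu Ax\le\lfloor\mu b\rfloor$, and these cuts define the *Chvátal closure*.

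Fix one of the two families and a number $\Gamma\ge1$. The *weakened cut* of $\mu$ is $\psi(\mu)s(x)\ge1/\Gamma$. Let $P[\Gamma]$ be the set of points of $P$ that satisfy all the weakened cuts, so that $P[1]$ is the elementary closure. Suppose that $P$ is a *cone*, meaning that $A\beta=b$ for some apex $\beta$, as in a corner relaxation. Then

$$P[\Gamma]=\beta+\tfrac1\Gamma\,(P[1]-\beta).\tag{2}$$

This is the scaling commonly used to compare the strength of closures [5].

Let $x^*\in P$ be a rational point and let $K\subseteq P$ be a nonempty rational polytope.

- The *$\Gamma$-membership problem* is to find a cut violated by $x^*$, or to assert that $x^*\in P[\Gamma]$.
- The *$\Gamma$-dominance problem* is to find one cut violated by every point of $K$, or to assert that no weakened cut has this property.
- The *$\Gamma$-validity problem* is to find a list of cuts such that every point of $K$ violates one of them, or to assert that $K\cap P[\Gamma]\ne\emptyset$.

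Cuts are reported through their multipliers, and when both answers are correct either may be given. With $\Gamma=1$ and $K=\{x\in P\mid cx\ge d\}$, these are search versions of the three problems of Cornuéjols and Li [10], posed for the cuts (1) and the inequality $cx<d$.

The exact membership problem was proved NP-hard by Eisenbrand [15] for Chvátal cuts and by Caprara and Letchford [8] for split cuts. Cornuéjols and Li [10] obtained the hardness of all three problems, on simplicial cones, from the closest vector problem. More recently, Del Pia [13] reduced lattice problems to integer programming over polytopes of Chvátal rank one.

The elementary closures are strong in practice [4, 16], so one would like an efficient method that provably captures part of their strength. Polynomial algorithms are known in fixed total dimension [6, 7], and approximation results are known for packing and covering problems [25]. The reduce-and-split cuts of Andersen, Cornuéjols and Li [3] use basis reduction as a heuristic. Aliev and Letchford [2] use it to choose a good integer multiple of one given Chvátal multiplier. We know of no earlier polynomial algorithm, in variable dimension, whose guarantee against the whole closure of an arbitrary simplicial cone is independent of the data.

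In this paper, we show that the geometry of numbers determines the approximability of these problems up to a polynomial factor. A $\gamma$-approximation for the shortest vector problem in dimension $p$ solves all three problems, for both families, with $\Gamma=512p^3\gamma$ (Theorem 5). Conversely, solving any one of them on simplicial cones approximates the shortest vector in dimension $p-1$ within $10p^{3/2}\Gamma$ (Theorem 9). We do not claim that the exponents 3 and $3/2$ are optimal. Finally, we show that the positive result fails one step beyond the elementary closures. With two rounds of cuts, or with cuts from two aggregated rows, even exponential approximation factors are NP-hard (Theorem 11).

## 2. Connecting the dominance, membership and validity problems to the shortest vector problem

Let $G$ be a positive definite rational $k\times k$ matrix, and let $\lambda$ be the least length $(zGz^{T})^{1/2}$ of a nonzero $z\in\mathbb Z^k$. The *$\gamma$-Shortest Vector Problem* ($\gamma$-SVP) asks for a nonzero $z\in\mathbb Z^k$ of length at most $\gamma\lambda$. By an approximate Cholesky factorization, the length can be replaced by $\|zB\|_2$ for a nonsingular rational matrix $B$, at the cost of a factor 2.

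In this section we have an oracle for $\gamma$-SVP in dimensions at most $p$, and a call counts as one step. We take $\gamma$ to be an integer, and by the LLL algorithm [23] we may assume $\gamma\le2^p$. Put

$$R=4p^3\gamma .$$

All polytopes are rational and are given as projections of explicit linear systems. We use the following result of Grötschel, Lovász and Schrijver [18, Section 4.6 and Chapter 6].

**Lemma 1.** *For a polytope $D$ of dimension $k\ge1$, one can compute in polynomial time its affine hull, a point $e$ and a Euclidean norm with rational Gram matrix, with the following property. Within the affine hull, $D$ contains the ball of radius $1$ about $e$ and is contained in the ball of radius $2k^{3/2}$ about $e$.*

The obstacle to using basis reduction is that $f$ may be exponentially close to 0 or 1. The good multipliers then lie in a highly asymmetric region, which no norm approximates. The next lemma deals with such regions. Its proof follows the pattern of the algorithms of Lenstra [24] and Kannan [21], but it never branches. A related use of approximate lattice algorithms on asymmetric bodies appears in [11].

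Given a rational linear map $T:\mathbb R^m\to\mathbb R^p$, call $\mu$ *integral* if $T\mu\in\mathbb Z^p$.

**Lemma 2.** *Let $E\subseteq\mathbb R^m$ be a polytope containing $0$. In polynomial time one can find a rational subspace $W\subseteq\mathbb R^p$, of some dimension $k\ge0$, and vectors $u,\mu_1,\dots,\mu_k\in T^{-1}W$ such that, with $F=E\cap T^{-1}W$,*

*(i) every integral point of $E$ belongs to $F$;*

*(ii) $T\mu_1,\dots,T\mu_k$ is a basis of the lattice $W\cap\mathbb Z^p$;*

*(iii) $u+\sum_i\theta_i\mu_i\in RF$ whenever $|\theta_i|\le1$ for all $i$.*

**Proof.** Start with $W=\mathbb R^p$. We shrink $W$ in rounds while keeping (i) true.

A round begins by replacing $W$ with the linear span of $TF$, which does not change $F$. If $W=\{0\}$, stop with $u=0$. Otherwise apply Lemma 1 to $TF$. Since $0\in TF$, every point of $TF$ has norm at most $4p^{3/2}$.

We build a basis $\pi_1,\pi_2,\dots$ of $W\cap\mathbb Z^p$. At step $i$, project this lattice onto the orthogonal complement of $\pi_1,\dots,\pi_{i-1}$, for the inner product of Lemma 1. The oracle returns a nonzero vector $\tilde\pi_i$ of the projected lattice, which we may take to be primitive.

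Suppose that $\|\tilde\pi_i\|>4p^{3/2}\gamma$. Then every nonzero vector of the projected lattice is longer than $4p^{3/2}$. Hence all integer points of $TF$ lie in the span of $\pi_1,\dots,\pi_{i-1}$. Replace $W$ by this span and begin a new round.

Otherwise, lift $\tilde\pi_i$ to a lattice vector $\pi_i=\tilde\pi_i+\sum_{j<i}\eta_j\tilde\pi_j$ with $|\eta_j|\le\frac12$. Then $\|\pi_i\|\le r$, where $r=4p^2\gamma$.

Each new round lowers the dimension of $W$. So we reach either $W=\{0\}$ or a complete basis $\pi_1,\dots,\pi_k$. In the latter case the points $e\pm\pi_i/r$ lie in $TF$, and linear programming gives preimages $y_i^\pm\in F$. Set

$$\mu_i=\frac r2\,(y_i^+-y_i^-),\qquad u=\frac r2\sum_{i=1}^k(y_i^++y_i^-).$$

Then $T\mu_i=\pi_i$, which gives (ii). For $|\theta_i|\le1$,

$$u+\sum_i\theta_i\mu_i=r\sum_i\Big(\frac{1+\theta_i}2\,y_i^++\frac{1-\theta_i}2\,y_i^-\Big)\in rkF\subseteq RF,$$

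which gives (iii).

Encoding lengths do not accumulate over the rounds. Every round after the first starts from a subspace spanned by integer points of $r(TE-TE)$, and the size of such points is polynomial in the original input. □

By (ii), any vector of $T^{-1}W$ can be made integral by adding $\sum_i\theta_i\mu_i$ with $|\theta_i|\le\frac12$. We call this *rounding*.

The next lemma is the main step. It produces either a balanced split or a linear function that agrees with the fractional part on the relevant region. In the second case, the condition on the fractional part becomes a linear constraint, and Lemma 2 applies again.

**Lemma 3.** *Let $E\subseteq\mathbb R^m$ be a polytope containing $0$, let $b\in\mathbb Q^m$, and let $0<\epsilon\le\frac12$ be rational. Suppose that $E$ has an integral point $\mu^*$ with $\epsilon\le\{\mu^*b\}\le\frac12$. Then one can find in polynomial time an integral point $\mu\in4RE$ with $\frac\epsilon2\le\{\mu b\}\le\frac34$.*

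**Proof.** Apply Lemma 2. Let $\ell$ be the linear function on $W$ for which $\ell(T\mu_i)$ is an integer nearest to $\mu_ib$, for each $i$. Define

$$w(\mu)=\mu b-\ell(T\mu)\qquad(\mu\in T^{-1}W).$$

By (ii), $w(\mu)\equiv\mu b\pmod 1$ for every integral $\mu\in T^{-1}W$. After changing the signs of some $\mu_i$, we have $0\le w(\mu_i)\le\frac12$. Let $\sigma=\sum_iw(\mu_i)$. Since $\epsilon\le\frac12$, any fractional part in $[\frac14,\frac34]$ is acceptable.

*Case 1: $\sigma\ge\frac12$.* Round $2u$ to an integral point $z_0$, and let $z_j=z_0+\mu_1+\dots+\mu_j$ for $1\le j\le k$. By (iii), all the $z_j$ lie in $2RF$. The numbers $w(z_j)$ increase in steps of at most $\frac12$, and by at least $\frac12$ in total. So they can neither stay in one open interval of length $\frac12$ nor jump over a closed interval of length $\frac12$. One of them therefore has fractional part in $[\frac14,\frac34]$.

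*Case 2: $\sigma<\frac12$, and $|w(v)|\ge1/(3R)$ for some $v\in F$.* Such a $v$ is found by linear programming. Choose $t\in[0,3R]$ with $w(u+tv)\in\frac12+\mathbb Z$, and round $u+tv$ to $\mu$. By (iii), $\mu\in tv+RF\subseteq4RF$. Rounding changes $w$ by at most $\sigma/2<\frac14$, so $\{\mu b\}\in[\frac14,\frac34]$.

*Case 3: $|w|<1/(3R)$ on $F$.* By (i), $\mu^*\in F$. The number $w(\mu^*)$ is congruent to $\{\mu^*b\}\in[\epsilon,\frac12]$ and has absolute value less than $\frac13$. Thus $w(\mu^*)=\{\mu^*b\}\ge\epsilon$.

Apply Lemma 2 again, to $E'=\{\mu\in F\mid w(\mu)\ge0\}$, and call the results $F',u',\mu_i'$. By (i), $\mu^*\in F'$, so linear programming finds $v\in F'$ with $w(v)\ge\epsilon$. Round $v+u'$ to $\mu$, using the vectors $\mu_i'$. Then $\mu\in v+RF'$.

Since $w\ge0$ on $F'$, we have $w(\mu)\ge\epsilon$. Since $\mu\in(R+1)F$, we have $w(\mu)<(R+1)/(3R)\le\frac23$. Hence $\{\mu b\}=w(\mu)\in[\epsilon,\frac23]$. □

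If no point $\mu^*$ exists, the procedure still stops in polynomial time, possibly without output. The same is true in the next theorem.

For a nonempty polytope $K\subseteq P$, define

$$\nu(\xi)=\max_{x\in K}\xi\, s(x).$$

The cut of $\mu$ is violated by every point of $K$ exactly when $\nu(\psi(\mu))<1$.

**Theorem 4.** *Let $\tau>0$ be rational. If some split cut satisfies $\nu(\psi(\mu))\le\tau$, then a split cut with $\nu(\psi(\mu))\le32R\tau$ can be found in polynomial time with the oracle. The same holds for Chvátal cuts.*

**Proof.** For Chvátal cuts, add the constraint $\mu\ge0$ to every system below.

The function $\nu$ is sublinear, and it is monotone because $s\ge0$ on $K$. By linear programming duality, conditions of the form $\nu(\mu^\pm)\le t$ can be written as linear systems of polynomial size in $\mu$, $t$ and auxiliary variables.

Suppose first that the given cut has $f\le\frac12$. By monotonicity, it yields a solution with $f>0$ of the mixed integer linear system

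$$\begin{cases}\mu A_I\in\mathbb Z^p,\quad \mu A_C=0,\quad \mu b-f\in\mathbb Z,\quad 0\le f\le\frac12,\\ \nu(\mu^+)\le\tau f,\quad \nu(\mu^-)\le\tau .\end{cases}\tag{3}$$

The problem of maximizing $f$ subject to (3) has an optimal solution of polynomial size [9, Section 4.8]. So we can compute a polynomially bounded integer $L$ such that (3) has a solution $(\mu^*,f^*)$ with $\|\mu^*\|_\infty\le2^L$ and $f^*\ge2^{-L}$.

For each $\epsilon\in\{2^{-1},\dots,2^{-L}\}$, apply Lemma 3 with $T\mu=\mu A_I$ to

$$E=\{\mu\mid \mu A_C=0,\ \|\mu\|_\infty\le2^L,\ \nu(\mu^+)\le2\epsilon\tau,\ \nu(\mu^-)\le\tau\}.$$

When $\epsilon\le f^*<2\epsilon$, the point $\mu^*$ meets the hypothesis of the lemma. We then obtain a multiplier $\mu\in4RE$ with $\frac\epsilon2\le f\le\frac34$, and

$$\nu(\psi(\mu))\le\frac{\nu(\mu^+)}{f}+\frac{\nu(\mu^-)}{1-f}\le4R\,(4\tau+4\tau)=32R\tau .$$

If the given cut has $f>\frac12$, then $1-f=\{-\mu b\}<\frac12$. We repeat the argument with $-b$ in place of $b$ in (3) and in Lemma 3, and with the roles of $\mu^+$ and $\mu^-$ exchanged. The function $\nu$ is left unchanged. The algorithm tries both cases and keeps the best cut. □

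**Theorem 5.** *Let $\Gamma=512p^3\gamma$. For both Chvátal and split cuts, the $\Gamma$-dominance, $\Gamma$-membership and $\Gamma$-validity problems can be solved in polynomial time with an oracle for $\gamma$-SVP in dimensions at most $p$.*

**Proof.** Note that $\Gamma=128R$. For dominance, apply Theorem 4 with $\tau=1/\Gamma$. If it returns a cut with $\nu(\psi(\mu))\le\frac14$, every point of $K$ violates this cut. Otherwise every cut has $\nu(\psi(\mu))>1/\Gamma$, so no weakened cut is violated by all of $K$. Membership is the case $K=\{x^*\}$.

For validity, we may assume that $K$ has dimension $d\ge1$. Run the central-cut ellipsoid method [18, Section 3.2] in the affine hull of $K$, starting from the outer ball of Lemma 1.

A center outside $K$ is separated by a constraint of $K$. At a center $x\in K$, run the membership algorithm. If it asserts that $x\in P[\Gamma]$, we are done. Otherwise it returns a cut with $\psi(\mu)s(x)\le\frac14$. Add this cut to a list, and separate $x$ by the inequality $\psi(\mu)s\ge\frac12$.

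After polynomially many iterations, the ellipsoid has volume less than $2^{-d}$ times that of the inner ball of Lemma 1. This is less than $2^{-d}\operatorname{vol}K$. The precision required for the centers does not depend on the sizes of the separating inequalities, so the total time is polynomial.

Suppose that some $y\in K$ satisfied all the listed cuts. Since $\psi(\mu)\ge0$ and $s\ge0$ on $K$, every point of $\frac12(y+K)$ would satisfy $\psi(\mu)s\ge\frac12$ for every listed $\mu$. This subset of $K$ has volume $2^{-d}\operatorname{vol}K$ and would lie in the final ellipsoid, a contradiction. □

The oracle can be implemented by the LLL algorithm [23], by block reduction [26, 27], or by the exact algorithm of Micciancio and Voulgaris [26]. This gives unconditional results.

**Corollary 6.** *For both families, the three problems can be solved in polynomial time with $\Gamma=O(p^32^{p/2})$, and even with $\Gamma=2^{O(p\log\log p/\log p)}$. They can be solved with $\Gamma=O(p^3)$ in time $2^{O(p)}$ times a polynomial in the input size.*

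**Corollary 7.** *Let $c$ be a rational objective to be maximized, and let $\Gamma$ be as in Theorem 5 or Corollary 6. For both families, the following can be done within the corresponding time bound.*

*(a) Suppose that $P$ is a cone that contains a mixed integer point, and that its apex $\beta$ is the unique LP optimum. Let $g=c\beta-\sup\{cx\mid x\in P[1]\}$. One can find cuts that improve the LP bound by at least $g/(2\Gamma)$.*

*(b) Suppose that $P$ is a polytope and $\delta>0$ is rational. One can find cuts after which the LP bound is at most $\sup\{cx\mid x\in P[\Gamma]\}+\delta$.*

**Proof.** (a) If the family has no multiplier, then $g=0$. Otherwise it has a multiplier of polynomial size, and $P$ has a mixed integer point of polynomial size. Hence $2^{-L}\le g\le2^L$ for a computable, polynomially bounded $L$.

Solve the validity problem for $K_t=\{x\in P\mid cx\ge c\beta-t\}$, for every power of two $t$ between $2^{-L}/(2\Gamma)$ and $2^L$. Keep all the cuts found. One of these values satisfies $g/(2\Gamma)\le t<g/\Gamma$. For this value, $K_t\cap P[\Gamma]=\emptyset$ by (2), so the returned cuts exclude $K_t$.

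(b) Use bisection on $d$, solving the validity problem for $K=\{x\in P\mid cx\ge d\}$. □

The restriction to cones in (a) cannot be dropped for split cuts unless P = NP. On a polytope, split cuts improve the bound exactly when the optimal face has an empty split closure, and this is NP-hard to decide [22].

**Corollary 8.** *There is a constant $C$ such that, for $\Gamma\ge Cp^{7/2}$, none of the three problems is NP-hard for either family, unless NP = coNP.*

**Proof.** Aharonov and Regev [1] give a constant $C'$ and a polynomial-time verifier for lattices of dimension $k$ with the following property. Some witness is accepted if $\lambda>C'\sqrt k\,d$, and none is accepted if $\lambda\le d$.

So each answer of an $O(\sqrt p)$-SVP oracle can be guessed together with a proof of its correctness. By Theorem 5, a correct answer to each of our problems can be guessed and verified in polynomial time. A polynomial reduction from an NP-complete problem would then place that problem in coNP. □

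## 3. Connecting the shortest vector problem to the dominance, membership and validity problems

The converse combines the half-integral apex of Cornuéjols and Li [10] with an observation of Goldreich, Micciancio, Safra and Seifert [17]: a shortest vector has an odd coordinate in every basis.

**Theorem 9.** *Consider any one of the three problems with factor $\Gamma$, for either family. Restrict it to simplicial cones in $\mathbb R^p$ with all variables integer, and to sets $K$ cut from the cone by one inequality. Then $10p^{3/2}\Gamma$-SVP in dimension $p-1$ reduces to this problem in polynomial time.*

**Proof.** Let $B$ be a nonsingular rational matrix of order $p-1$. Let $z^*B$ be a shortest nonzero vector of its row lattice, of Euclidean length $\lambda$. It suffices to find a nonzero lattice vector of length at most $5p^{3/2}\Gamma\lambda$.

Some coordinate $z_j^*$ is odd. The LLL algorithm provides $O(p)$ candidates for a power of two $\rho$ with $\lambda\le\rho<2\lambda$. We try all $j$ and $\rho$, keep the shortest vector found, and analyze the correct choice. With $\mathbf 1$ denoting an all-ones vector, put

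$$A=\begin{pmatrix}B&0\\ \rho\mathbf 1&\rho\end{pmatrix}^{-1},\qquad b=\tfrac12Ae_j,\qquad t=\frac1{5\Gamma\rho}.$$

Let $K=\{x\in P\mid \mathbf 1s(x)\le t\}$, and let $x^*\in K$ be the point whose slacks all equal $t/p$.

The multipliers are the vectors $\mu=(zB+h\rho\mathbf 1,\ h\rho)$ with $(z,h)\in\mathbb Z^p$ and $z_j$ odd. Each has $f=\frac12$, so $\psi_i(\mu)=2|\mu_i|$.

The multiplier given by $(z^*,1)$ has all its entries in $[0,2\rho]$. It defines a Chvátal cut whose left-hand side is at most $4\rho t<1/\Gamma$ on $K$. So in each of the three problems the assertion is false, and cuts must be returned.

One of the returned cuts is violated by $x^*$. Its multiplier satisfies $\|\mu\|_1<p/(2t)<5p\Gamma\lambda$. The vector $zB=(\mu_1,\dots,\mu_{p-1})-\mu_p\mathbf 1$ is nonzero because $z_j$ is odd, and

$$\|zB\|_2\le\sqrt p\,\|\mu\|_1<5p^{3/2}\Gamma\lambda .\qquad\square$$

**Corollary 10.** *There is a constant $c>0$ such that, for both families, the $p^{c/\log\log p}$-dominance problem is NP-hard on simplicial cones.*

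**Proof.** Repeat the construction with $\lambda$ measured in the $\ell_\infty$-norm. A cut violated by all of $K$ has $2t\|\mu\|_\infty<1$, so $\|zB\|_\infty\le2\|\mu\|_\infty<10\Gamma\lambda$. Dinur [14] proved that approximating the shortest vector in the $\ell_\infty$-norm in dimension $k$ within $k^{c'/\log\log k}$ is NP-hard, for some $c'>0$. □

## 4. Going beyond the elementary closures

The *second* Chvátal or split closure is the elementary closure of the elementary closure. For a pure integer problem, the *two-dimensional lattice closure* [12] is

$$\bigcap_{\pi,\pi'\in\mathbb Z^n}\operatorname{Conv}\{x\in P\mid \pi x\in\mathbb Z,\ \pi'x\in\mathbb Z\}.$$

Unless P = NP, Corollary 7(a) has no polynomial-time analogue for any of these three sets.

**Theorem 11.** *Let $P\subseteq\mathbb R^n$ be a simplicial cone with all variables integer. Consider the minimum of $\mathbf 1s(x)$ over the second Chvátal closure, the second split closure, or the two-dimensional lattice closure. For every constant $c$, it is NP-hard to approximate any one of these minima within a factor $2^{n^c}$.*

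**Proof.** We reduce from the partition problem: given a positive vector $a\in\mathbb Z^r$, is there $z\in\{\pm1\}^r$ with $za=0$? Let $n=2r$ and $\alpha=n/(n+2)$. Let $N$ be a positive multiple of $n+2$, to be chosen later. Define

$$\Lambda_0=\{(z,-z)\mid z\in\mathbb Z^r,\ za=0,\ z_1\equiv\dots\equiv z_r\ (\mathrm{mod}\ 2)\}.$$

Let $\Lambda_1$ consist of the vectors of $(n+4)\mathbb Z^n$ that are orthogonal to $\Lambda_0$ and to $\mathbf 1$. Then $\Lambda=\Lambda_0\oplus\Lambda_1$ is a lattice of rank $n-1$ orthogonal to $\mathbf 1$. A basis $g_1,\dots,g_{n-1}$ can be computed in polynomial time. For $g=(z,-z)+g'$ with $g'\in\Lambda_1$, put $\chi(g)=z_1$.

Let $P$ be the image of the orthant $s\ge0$ under the invertible affine map

$$x_j=\frac\alpha2\,g_js+\frac{\chi(g_j)}2\quad(j<n),\qquad x_n=\frac{\mathbf 1s-1}N .$$

We describe points by their slacks $s$. Let $s^0=\mathbf 1/n$. For $\pi\in\mathbb Z^n$ and $g=\sum_{j<n}\pi_jg_j$,

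$$\pi x=v_\pi(s-s^0)+\frac{\chi(g)}2,\qquad\text{where }\ v_\pi=\frac\alpha2\,g+\frac{\pi_n}N\,\mathbf 1.\tag{4}$$

Call $\pi$ odd or even according to the parity of $\chi(g)$.

*Suppose that a partition $z$ exists.* We may assume $z_1=1$. Put $g=(z,-z)$. Then $\phi=\frac\alpha2gs+\frac12$ is an integer linear form in $x$, and $k=\alpha N/2$ is a positive integer. On $P$,

$$\phi+kx_n=\frac\alpha2(\mathbf 1+g)s+\frac{1-\alpha}2>0,\qquad 1-\phi+kx_n=\frac\alpha2(\mathbf 1-g)s+\frac{1-\alpha}2>0 .$$

Both left-hand sides are therefore at least 1 on the Chvátal closure, and also at every point of $P$ where $\phi$ and $x_n$ are integer. Adding them gives $x_n\ge1/(2k)$. Hence $x_n\ge1$ holds on all three closures, and the three minima are at least $N+1$.

*Suppose that no partition exists.* Write $\|v\|=\|v\|_1/n$. We claim that

$$\|v_\pi\|\ge\frac12+\frac1{n+2}\qquad\text{for every odd }\pi.\tag{5}$$

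By (4), it suffices to show $\|g+\kappa\mathbf 1\|_1\ge n+4$ for all real $\kappa$. If $g'\ne0$, orthogonality gives $\|g+\kappa\mathbf 1\|_1\ge\|g'\|_2\ge n+4$. If $g'=0$, the entries of $z$ are odd and not all $\pm1$, so $\|g+\kappa\mathbf 1\|_1\ge2\|z\|_1\ge n+4$. This proves (5).

At $s^0$, an even $\pi$ takes an integer value. An odd $\pi$ takes a half-integer value there, and by (5) it changes by at least $\frac12$ at the points $s^0\pm\operatorname{sign}(v_\pi)/n$ of the orthant. So $s^0$ belongs to the split closure. The cuts (1) have nonnegative coefficients, and hence the split closure contains the cone $s^0+\mathbb R^n_+$.

The split cuts of this smaller cone are $2\sum_i|(v_\pi)_i|\,(s_i-s_i^0)\ge1$ for odd $\pi$. By (5), the point $2s^0$ satisfies them all. Thus the minima over both second closures are at most 2.

We next show that $\bar s=2(n+2)s^0$ lies in the two-dimensional lattice closure. Let $M\subseteq\mathbb Z^n$ be a lattice of rank two, and let $S$ be the set of $s\ge0$ at which every $\pi\in M$ takes an integer value. We must show that $\bar s\in\operatorname{Conv}S$. There are two cases.

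First suppose that some nonzero $\pi\in M$ has $\|v_\pi\|\le2/(n+2)$. We may take $\pi$ primitive in $M$ and extend it to a basis $\pi,\pi'$. By (5), $\pi$ is even. If $\pi'$ is also even, then $s^0\in S$.

If $\pi'$ is odd, then so is $\pi'+j\pi$ for every integer $j$. Rounding $\theta$ to an integer and using (5) gives $\|v_{\pi'}+\theta v_\pi\|\ge\frac12$ for every real $\theta$. By duality there is a vector $d$ with $\|d\|_\infty\le1/n$, $v_\pi d=0$ and $v_{\pi'}d=\frac12$. Then $s^0\pm d\in S$.

In either event $s^0\in\operatorname{Conv}S$. By rationality, $S$ is closed under adding a suitable positive multiple of $\mathbf 1$. So $\bar s\in\operatorname{Conv}S$.

Now suppose that $\|v_\pi\|>2/(n+2)$ for every nonzero $\pi\in M$. Let $Q=\{d\mid\|d\|_\infty\le(n+2)/n\}$, and let $\pi,\pi'$ be a basis of $M$. The image of $Q$ under $d\mapsto(v_\pi d,v_{\pi'}d)$ has width greater than 4 in every nonzero integer direction. A planar convex body of lattice width greater than $1+2/\sqrt3$ contains an integer point [20]. Hence every translate of $Q$ inside the orthant meets $S$.

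The cube $\bar s+2Q$ lies in the orthant. Every closed halfspace that contains $\bar s$ contains a translate of $Q$ lying within this cube. So no hyperplane strictly separates $\bar s$ from the compact set $S\cap(\bar s+2Q)$, and again $\bar s\in\operatorname{Conv}S$.

The three minima are therefore at least $N+1$ if a partition exists, and at most $2(n+2)$ otherwise. The choice $N=(n+2)2^{\lceil n^c\rceil+1}$ has polynomial size and completes the reduction. □
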